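# A Memory-Restricted Learning Algorithm for Arbitrary Bounded Rewards of Finite Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

We study supervised learning in cycles. Each cycle brings $T$ new iid observations. All that passes to the next cycle is one of $m$ memory states, updated by a fixed randomized rule. We ask how large $m$ must be for the long-run reward to come within $\varepsilon$ of the optimum under every law of the data.

The rewards are arbitrary, except that they lie in $[0,1]$ and have rank at most $d$: their differences span, modulo constants, a space of dimension at most $d$. No smoothness, convexity or margin condition is imposed. For fixed $d\ge3$ we prove that $O\big(\varepsilon^{-d/2}(1+\log(1/\varepsilon)/T)\big)$ states always suffice, and that some rewards require this many. For $d=2$, $O(\varepsilon^{-1}\log^2(1/\varepsilon))$ states suffice. These bounds cannot be reached by estimating the law first and deciding afterwards, since a memory that serves all rewards on $d+1$ points needs $\varepsilon^{-d}$ states, up to logarithms.

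For problems of rank $d\ge2$ whose regret functions have covering number $N$, we obtain the bound $N+N^{1-2/d}/(\varepsilon T)$, up to logarithms. It is sharp in the worst case, again up to logarithms, once $N$ exceeds a power of $\log(1/\varepsilon)$. All results concern the limit of infinitely many cycles.

## 1 Introduction: learning with a fixed amount of memory.

This paper determines how much memory is needed, in the worst case over a large class of rewards, to predict almost as well as with unlimited memory. We begin with the framework.

Let $Z=(X,Y)$ take values in a measurable space $S=S_X\times S_Y$, with unknown law $\rho$. A *learning problem* is a set $\mathcal F$ of predictors together with measurable rewards $R_f:S\to[0,1]$. Typically $R_f(x,y)=R(x,f(x),y)$. We use the following notation.

- The *regret* of $f$ is $r_\rho(f)=\sup_{g\in\mathcal F}E R_g(Z)-E R_f(Z)$.
- The *rank* of the problem is the dimension, modulo constant functions, of the linear span of the differences $R_f-R_g$.
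- $N(\varepsilon)$ is the least number of laws $\rho_1,\dots,\rho_N$ such that every law $\rho$ satisfies, for some $i$,
$$|r_\rho(f)-r_{\rho_i}(f)|\le\tfrac14\big(r_{\rho_i}(f)+\varepsilon\big)\quad\text{for all }f\in\mathcal F. \tag{1}$$

If $S$ has $d+1$ points, every problem has rank at most $d$. Finite rank is also possible when $S$ is infinite.

A *learner with $m$ states* starts in a fixed state $s_0$. At cycle $j$ it receives $T$ new independent observations with law $\rho$ and draws its next state $s_j$. The law of $s_j$ depends only on $s_{j-1}$ and on these observations, through a rule that does not depend on $j$. Each state $s$ carries a predictor $f_s$. The *long-run regret* is
$$\lim_{n\to\infty}\frac1n\sum_{j=1}^nE\,r_\rho(f_{s_j}).$$
Let $m(\varepsilon)$ be the least number of states of a learner whose long-run regret is at most $\varepsilon$ for every $\rho$.

When the rank is finite, empirical reward maximization with unlimited memory has regret tending to zero. So $m(\varepsilon)$ is the memory needed to come within $\varepsilon$ of an unrestricted learner.

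Our results are the following. Constants depend only on $d$.

- Every problem of rank at most $d$, with $d\ge3$, satisfies
$$m(\varepsilon)\le C\,\varepsilon^{-d/2}\Big(1+\frac{\log(1/\varepsilon)}T\Big).$$
Rank at most 2 gives $m(\varepsilon)\le C\varepsilon^{-1}\log^2(1/\varepsilon)$ (Theorem 3.1).
- Every problem of rank $d\ge2$ can be learned with $N(\varepsilon)+N(\varepsilon)^{1-2/d}/(\varepsilon T)$ states, up to logarithmic factors (Theorem 3.2).
- For $d\ge3$ the first bound is attained up to a constant. The second is attained up to logarithms, for covering numbers of every order between $\log^d(1/\varepsilon)$ and $\varepsilon^{-d/2}$ (Theorem 3.3).
- On $d+1$ points, an update rule that serves every reward needs $c(\varepsilon\log(1/\varepsilon))^{-d}$ states (Theorem 3.4). For $d\ge2$, knowing the reward in advance therefore saves at least half of the bits, to first order, whatever the reward is.

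**Remark 1.1:** As is usual for finite-memory inference [3, 9], only the states are counted. The update rule is a read-only table, chosen in terms of the rewards, $\varepsilon$ and $T$. Its probabilities may be arbitrary real numbers.

**Remark 1.2:** Our learner waits for very rare events, and we give no useful bound on the number of cycles it takes to settle. For $d=2$ our worst-case upper and lower bounds differ by logarithmic factors (one factor $\log(1/\varepsilon)$ when $T$ is fixed). We do not claim that either upper bound is sharp for each individual problem.

## 2 General description of the algorithm.

Ghattas and Perera [7] proposed learning a general reward in cycles of size $T$, keeping only a fitted model and a matrix of credits. They compared its limiting performance with that of an unrestricted procedure. Their credits grow without bound, however, and their performance gap is governed by $T$ rather than by the size of the memory. This leaves open what a truly fixed memory can achieve.

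The literature on finite-state inference answers this question for particular rewards (see the survey [3]). Hellman and Cover [9] solved the testing of two hypotheses, and Yakowitz [15] studied several. For the bias of a coin under squared error, the optimal risk is of order $1/m$ [10, 11], even without randomization [2]. Gaussian means under squared error are treated by Hellman [8] and, with a free clock, by Wu, Wang and Deng [14]. We know of no earlier sharp bound for general rewards.

Smoothness makes a large difference. Under squared error it is enough to locate the law within $\sqrt\varepsilon$. For a general reward, it may have to be located within $\varepsilon$ across decision boundaries of arbitrary number and shape.

We first put the problem in coordinates. Give the span of the $R_f-R_g$, modulo constants, the norm $\sup-\inf$. By Auerbach's lemma it has a basis of unit vectors whose coordinate functionals have norm one. Fix $f_0\in\mathcal F$. We obtain a measurable $\varphi:S\to[0,1]^d$ such that
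$$R_f=R_{f_0}+b_f+\langle a_f,\varphi\rangle,\qquad |a_f|_\infty\le2,\quad |b_f|\le 1+2d .$$
If the rank is less than $d$, we pad $\varphi$ and $a_f$ with zeros. Put $\theta=E\varphi(Z)$, and let $\Theta\subset[0,1]^d$ be the set of its possible values. Define on all of $\mathbb R^d$
$$G_f(\theta)=b_f+\langle a_f,\theta\rangle,\qquad V(\theta)=\sup_fG_f(\theta).$$
Then $V$ is convex and Lipschitz, and $r_\rho(f)=V(\theta)-G_f(\theta)$.

The algorithm selects a point $\eta$ from a finite net of $\Theta$ and outputs a predictor that is good for $\eta$. It combines three devices.

- **Comparing affine functions.** A chain of about $|v|/T$ states can be crossed with probability nearly proportional to $e^{\langle v,\theta\rangle}$. By restarting after each failure, the learner can select the largest of several affine functions of $\theta$. Fine comparisons need long chains.
- **Finest comparison first.** After the first and finest comparison, the learner retains only a *colour* of $\eta$. Points of equal colour are far apart, so a coarser comparison recovers $\eta$. The learner then retains a more informative colour, and so on. The chains shorten as the number of colours grows.
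- **Keeping $\eta$ out of the memory.** Each comparison is split between two trees, joined by edges called *bridges*. The point $\eta$ is identified by the bridge that is crossed, and not by a state. Only the terminal states record it in full.

The meaning of "far apart" must depend on $V$, on the position and on the scale. The main geometric step is to construct convex functions whose tangent planes detect this notion of distance, and to bound the number of colours sharply for every $V$.

**Remark 2.1:** Several ingredients have precedents.

- The first device is a form of the Poisson estimator of an exponential (see [4]).
- Working from fine to coarse scales, with a label that grows while a counter shrinks, appears in [14] for a scalar mean. Colouring for a decoder with side information goes back to [13].
- The two trees are in the spirit of Shannon's synthesis of switching circuits [12].
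- Our local norms are variants of Macbeath regions, used at many scales in [1]. Our convex functions are logarithmic Laplace transforms, as in [5].
- The packing argument in Lemma 3.3 is essentially Dudley's [6]. The proof of Theorem 3.3 extends the flow argument of [9].

## 3 Theoretical results.

Throughout, $d\ge2$, $0<\varepsilon\le1/2$, and $|\cdot|$ is the Euclidean norm. The letters $c,C$ denote positive constants that depend only on $d$.

A *network* is a finite acyclic directed multigraph with a source and a set of terminal vertices. Terminal vertices have no outgoing edges, and each carries a predictor. Each edge $e$ carries an affine function $g_e$ on $\mathbb R^d$, with gradient $v_e$. A *path* runs from the source to a terminal vertex, and we assume that one exists. The *Gibbs law* gives each path a probability proportional to $\exp\sum_e g_e(\theta)$, where the sum is over its edges.

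**Lemma 3.1** *Suppose that a network has $n_0$ vertices and that its paths have at most $\Lambda$ edges. There is a learner with at most*
$$n_0+\frac CT\sum_{e:\,v_e\ne0}\big(|v_e|+\log 2\Lambda\big)$$
*states which, for every $\rho$, is almost surely absorbed at a terminal vertex. Each terminal vertex has at most twice its Gibbs probability.*

**Proof:** Consider an edge $e$ from $p$ to $p'$ with $v_e\neq0$. Write $g_e(\theta)=b+y$, where $b$ is a constant, $y=E\,\zeta(Z)$, and $\zeta$ is a function with values in $[0,|v_e|_1]$. Put $n_e=\lceil2|v_e|_1+\log_22\Lambda\rceil$. A Poisson variable of mean $y$ exceeds $n_e$ with probability at most $e^y2^{-n_e}\le1/(2\Lambda)$. Hence
$$\Big(1-\frac1{2\Lambda}\Big)e^y\le\sum_{l=0}^{n_e}\frac{y^l}{l!}\le e^y. \tag{2}$$

Replace $e$ by a chain $p=p_0,p_1,\dots,p_{\lfloor n_e/T\rfloor}$, with weights that depend on the sample $(z_1,\dots,z_T)$ of one cycle. Each link has weight $\zeta(z_1)\cdots\zeta(z_T)$. From $p_i$ to $p'$ put an edge of weight
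$$e^b\sum_{0\le l<T,\ iT+l\le n_e}\frac{\zeta(z_1)\cdots\zeta(z_l)}{(iT+l)!}.$$
Summing the products of mean weights over these routes from $p$ to $p'$ gives $e^b\sum_{l\le n_e}y^l/l!$. An edge with $v_e=0$ receives the constant weight $e^{g_e}$ and needs no new vertex.

The states are the vertices of the enlarged graph. Choose an integer function $\iota$ that increases strictly along edges and is constant on the terminal vertices. From a non-terminal vertex $p$, follow an edge to $p'$ with probability $\alpha^{\iota(p')-\iota(p)}$ times its weight. With the remaining probability, return to the source. The weights are bounded, so this is a valid rule for small $\alpha>0$. Terminal vertices are absorbing.

Successive attempts are iid and succeed with positive probability. The power of $\alpha$ is the same for all complete routes, and different cycles are independent. By (2), up to a common factor, each original path is completed with probability between $\frac12\exp\sum g_e(\theta)$ and $\exp\sum g_e(\theta)$. Normalizing proves the claim. $\diamondsuit$

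We turn to the geometry. Let $\Phi$ be one of two convex functions:

- $\Phi(\theta)=V(\theta)+|\theta|^2/2$;
- $\Phi=V$, allowed only when the rank is exactly $d$.

In both cases the conjugate $\Phi^*(w)=\sup_\theta(\langle w,\theta\rangle-\Phi(\theta))$ is finite on a convex set $\mathcal W$ with non-empty interior. For $t\ge1$ define
$$e_\theta(w)=\Phi(\theta)+\Phi^*(w)-\langle w,\theta\rangle\ge0,\qquad
\|x\|_{t,\theta}=\sup_{w,w'\in\mathcal W}\frac{\langle w-w',x\rangle}{e_\theta(w)+e_\theta(w')+1/t},$$
$$\psi_t(\theta)=\log\int_{\mathcal W} e^{t(\langle w,\theta\rangle-\Phi^*(w))}dw,\qquad
D_t(\theta',\theta)=\psi_t(\theta')-\psi_t(\theta)-\langle\nabla\psi_t(\theta),\theta'-\theta\rangle .$$
The function $e_\theta$ is convex and vanishes exactly on the subgradients of $\Phi$ at $\theta$. The quantity $\|x\|_{t,\theta}$ is non-decreasing in $t$.

**Lemma 3.2** *Each $\|\cdot\|_{t,\theta}$ is a norm, and $\psi_t$ is finite, smooth and convex. Let $w_0$ be a subgradient of $\Phi$ at $\theta$, and put $y=\|x\|_{t,\theta}$.*

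- **i)** *If $y\le1$, then $0\le\Phi(\theta+x)-\Phi(\theta)-\langle w_0,x\rangle\le y/t$.*
- **ii)** *If $y\le1/2$, then $e_\theta+1/t$ and $e_{\theta+x}+1/t$ agree within a factor 2 on $\mathcal W$. The norms $\|\cdot\|_{t,\theta}$ and $\|\cdot\|_{t,\theta+x}$ agree within a factor 4.*
- **iii)** *The vector $\mu_t(\theta):=\nabla\psi_t(\theta)/t$ satisfies $e_\theta(\mu_t(\theta))\le C/t$.*
- **iv)** *$D_t(\theta+x,\theta)\ge c_1\min(y,y^2)$, where $c_1>0$ depends only on $d$.*

**Proof:** Let $K=\{w:e_\theta(w)\le1/t\}$. This set is closed and convex. It is bounded, because
$$\langle w,x\rangle\le\Phi(\theta+x)-\Phi(\theta)+e_\theta(w)\quad\text{for all }x. \tag{3}$$
It has non-empty interior, as one sees by shrinking a simplex of $\mathcal W$ towards $w_0$. By convexity,
$$\{te_\theta\le s\}\subset w_0+s(K-w_0)\qquad(s\ge1). \tag{4}$$

Let $\ell=t\max_{w,w'\in K}\langle w-w',x\rangle$. By (4), $t|\langle w-w_0,x\rangle|\le\ell\max(1,te_\theta(w))$. Therefore $y\le2\ell<\infty$. Since $\mathcal W$ has interior points, $\|\cdot\|_{t,\theta}$ is a norm. Its definition gives
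$$|\langle w-w_0,x\rangle|\le y\,\big(e_\theta(w)+1/t\big). \tag{5}$$

The middle expression in i) equals $\sup_w(\langle w-w_0,x\rangle-e_\theta(w))$, so (5) proves i).

For ii), write
$$e_{\theta+x}(w)=e_\theta(w)-\langle w-w_0,x\rangle+\big[\Phi(\theta+x)-\Phi(\theta)-\langle w_0,x\rangle\big].$$
The first assertion follows from (5) and i). For the second, note that the denominator defining the norm lies between one half of $(e_\theta(w)+1/t)+(e_\theta(w')+1/t)$ and this whole sum.

By (4), the set $\{te_\theta\le s\}$ has volume at most $s^d\,\mathrm{vol}(K)$ for $s\ge1$. Hence
$$e^{-1}\mathrm{vol}(K)\le\int e^{-te_\theta}\le\int(1+te_\theta)e^{-te_\theta}\le C\,\mathrm{vol}(K).$$
So $\psi_t$ is a logarithmic Laplace transform that is finite everywhere, and it is smooth and convex. Let $W$ have density proportional to $e^{-te_\theta}$. Then $EW=\mu_t(\theta)$ and $E\,te_\theta(W)\le C$. Jensen's inequality gives iii).

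For iv), put $B=t\langle W,x\rangle$, so that $D_t(\theta+x,\theta)=\log Ee^{B-EB}$. On $K$, the function $t\langle\cdot,x\rangle$ ranges over an interval of length $\ell\ge y/2$. Shrink $K$ by the ratio $1/4$ towards a point where an endpoint of this interval is attained. The density of $W$ is at least $c/\mathrm{vol}(K)$ on $K$, so $B$ falls in each end quarter of the interval with probability at least $c\,4^{-d}$.

One of these two quarters is at distance at least $\ell/4\ge y/8$ from $EB$. The function $e^u-1-u$ is non-negative, and is at least $cy^2$ when $|u|\ge y/8$ and $y\le1$. Thus $Ee^{B-EB}\ge1+cy^2$, which proves iv) for $y\le1$. For $y>1$, convexity gives $D_t(\theta+x,\theta)\ge yD_t(\theta+x/y,\theta)$. $\diamondsuit$

Let $\lambda=8^n$ be the least power of 8 with $\lambda\ge10/\varepsilon$. Put
$$t_k=8^k\quad(0\le k\le n),\qquad\Psi=\sum_{k=0}^n\psi_{t_k},\qquad\gamma=c_1/12800 .$$
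Say that $\eta$ is *$k$-close* to $\theta$ if $\|\theta-\eta\|_{t_k,\eta}\le1/40$. A $k$-close point is also $j$-close for every $j\le k$. By Lemma 3.2 iv),
$$D_{t_k}(\theta,\eta)\le8\gamma\ \Longrightarrow\ \eta\text{ is $k$-close to }\theta. \tag{6}$$
By (3) and Lemma 3.2 iii), there is a constant $A$, depending only on $d$, such that $|\nabla\psi_t|_\infty<At$ on $\Theta$ for all $t\ge1$.

Let $\mathcal N$ be a maximal subset of $\Theta$ whose distinct points satisfy
$$\langle\nabla\Psi(\eta)-\nabla\Psi(\eta'),\eta-\eta'\rangle>\gamma, \tag{7}$$
and put $M=\mathrm{Card}\,\mathcal N$.

**Lemma 3.3**

- **i)** *$M\le C\lambda^{d/2}$.*
- **ii)** *For every $\theta\in\Theta$ there is $\eta\in\mathcal N$ with $\sum_kD_{t_k}(\theta,\eta)\le\gamma$.*
- **iii)** *For $\theta\in\Theta$ and $1\le t\le\lambda$, at most $C(\lambda/t+\log2t)^{d/2}$ points $\eta\in\mathcal N$ satisfy $\|\eta-\theta\|_{t,\theta}\le1/2$.*
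- **iv)** *For $0\le k<n$ there is a colouring $\chi_k$ of $\mathcal N$, with at most $C(\lambda/t_k+k+1)^{d/2}$ colours, such that distinct points that are $k$-close to a common $\theta$ have different colours.*

**Proof:** We use the following packing bound. Suppose that, for some norm and its dual, a family of pairs satisfies
$$\|x_i\|\le1,\qquad\|p_i\|_*\le B,\qquad\langle p_i-p_j,x_i-x_j\rangle>\gamma\quad(i\ne j),$$
where $B\ge1$. Then it has at most $CB^{d/2}$ members.

Indeed, by John's theorem we may change coordinates, preserving the pairing, so that $|x_i|\le1$ and $|p_i|\le\sqrt d\,B$. The points $x_i+p_i/B$ then lie in a ball of radius $1+\sqrt d$. Since $|a+b|^2\ge4\langle a,b\rangle$, their mutual distances exceed $2\sqrt{\gamma/B}$. Comparing volumes proves the bound.

Part i) follows, because $|\nabla\Psi|\le C\lambda$ on $\Theta\subset[0,1]^d$.

The left side of (7) equals $\sum_k[D_{t_k}(\eta,\eta')+D_{t_k}(\eta',\eta)]$. So ii) follows from maximality.

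For iii), use the norm $\|\cdot\|_{t,\theta}$ and a subgradient $w_0$ at $\theta$. For each $\eta$ in question, (5) and Lemma 3.2 ii), iii) give
$$\|\mu_{t_k}(\eta)-w_0\|_*\le e_\theta(\mu_{t_k}(\eta))+\frac1t\le2\Big(\frac C{t_k}+\frac1t\Big).$$
Multiplying by $t_k$ and summing,
$$\Big\|\nabla\Psi(\eta)-w_0\sum_kt_k\Big\|_*\le C\Big(n+1+\frac\lambda t\Big)\le C\Big(\frac\lambda t+\log2t\Big).$$
Apply the packing bound to the pairs $\big(\eta-\theta,\ \nabla\Psi(\eta)-w_0\sum_kt_k\big)$.

For iv), join $\eta$ and $\eta'$ when both are $k$-close to some $\theta$. Two applications of Lemma 3.2 ii) give $\|\theta-\eta'\|_{t_k,\eta}\le16/40$, so $\|\eta'-\eta\|_{t_k,\eta}\le1/2$. Part iii) therefore bounds the degrees of this graph, and we colour it greedily. $\diamondsuit$

We now define the network. Let $\chi_n$ be constant, and let $\chi_{-1}(\eta)=\eta$. There is one stage for each $k=n,n-1,\dots,0$, in this order. Stage $k$ depends on an integer $Q=Q_k\ge1$, chosen later. Put $h_k=2At_k/Q_k^2$.

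**Trees.** Inside $\{0,\dots,Q^2-1\}^d$ consider
$$U=\{u:\ u_2=0,\ Q\text{ divides }u_i\text{ for }i\ge3\},\qquad U'=\{v:\ v_1=0,\ v_i<Q\text{ for }i\ge3\}.$$
Each set has $Q^d$ points, and each of the $Q^{2d}$ points of the grid is a sum $u+v$.

Make $U$ a tree rooted at $0$: the parent of $u\ne0$ is $u-(1,0,\dots,0)$ if $u_1>0$, and is $0$ otherwise. Do the same for $U'$ with the second coordinate. Each tree has depth at most $Q^2$ and total edge length at most $Q^d+Q^{d-2}\cdot dQ^2=(d+1)Q^d$.

Put $\kappa=\gamma^{-1}\log(\lambda M)$, so that $\kappa\le C\log\lambda$. The edge between a vertex $p$ and its parent $p'$ carries the function $\kappa h_k\langle p-p',\theta\rangle$.

Stage $k$ contains one copy of $U$, directed away from the root, for each colour of $\chi_k$. It contains one copy of $U'$, directed towards the root, for each colour of $\chi_{k-1}$. For $k\ge1$, the root of each copy of $U'$ is identified with the root of the copy of $U$ of the same colour in stage $k-1$.

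The source is the root of the single copy of $U$ in stage $n$. The terminal vertices are the roots of the copies of $U'$ in stage $0$, one for each $\eta\in\mathcal N$. The terminal vertex $\eta$ carries a predictor $f_\eta$ with $G_{f_\eta}(\eta)\ge V(\eta)-1/\lambda$.

**Bridges.** Let $\mathbf 1=(1,\dots,1)$. For each $k$ and $\eta\in\mathcal N$ write
$$\nabla\psi_{t_k}(\eta)+At_k\mathbf 1=h_k(u+v)+\xi,\qquad u\in U,\quad v\in U',\quad\xi\in[0,h_k)^d .$$
In stage $k$, add an edge from $u$ in the copy of colour $\chi_k(\eta)$ to $v$ in the copy of colour $\chi_{k-1}(\eta)$. It carries the function
$$\kappa\big[\psi_{t_k}(\theta)-P_k(\theta,\eta)+\langle At_k\mathbf 1-h_k(u+v),\theta\rangle\big]. \tag{8}$$
There are two choices for the penalty $P_k$.

- *Exact version:* $P_k(\theta,\eta)=D_{t_k}(\theta,\eta)$. Then (8) is affine, with gradient $\kappa\xi$.
- *Rounded version:* $P_k(\theta,\eta)=D_{t_k}(\theta,\eta)+\langle\xi,\theta-\eta\rangle+\delta_k$, where $\delta_k=h_k\sqrt{2d/t_k}$. Then (8) is constant. We use this version only with $\Phi=V+|\cdot|^2/2$ and $\sum_k\delta_k\le\gamma/4$.

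**Lemma 3.4** *In either version, the learner obtained from this network by Lemma 3.1 has long-run regret at most $\varepsilon$ for every $\rho$.*

**Proof:** Fix $\theta\in\Theta$. We first check that
$$P_k(\theta,\eta)\ge\tfrac12D_{t_k}(\theta,\eta)\ \text{ for all }k,\eta,\qquad\min_{\eta\in\mathcal N}\sum_kP_k(\theta,\eta)\le2\gamma. \tag{9}$$
In the exact version this follows from Lemma 3.3 ii).

In the rounded version, $\Phi$ is strongly convex, so Lemma 3.2 i) gives $|x|\le\sqrt{2/t}\,\|x\|_{t,\eta}$. Put $y=\|\theta-\eta\|_{t_k,\eta}$. Since $\delta_k\le c_1/2$, Lemma 3.2 iv) gives
$$|\langle\xi,\theta-\eta\rangle|\le\delta_ky\le\tfrac12D_{t_k}(\theta,\eta)+\delta_k .$$
Thus $\frac12D_{t_k}\le P_k\le\frac32D_{t_k}+2\delta_k$, and (9) again follows from Lemma 3.3 ii).

A path crosses one bridge in each stage and is determined by these bridges. Paths therefore correspond to sequences $(\eta_n,\dots,\eta_0)$ such that
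$$\chi_k(\eta_k)=\chi_k(\eta_{k+1})\qquad(0\le k<n).$$
Such a path ends at $\eta_0$. The functions along stage $k$ add up to $\kappa[\psi_{t_k}(\theta)+At_k\langle\mathbf 1,\theta\rangle-P_k(\theta,\eta_k)]$. Hence the Gibbs probability of the path is proportional to $e^{-\kappa P}$, where $P=\sum_kP_k(\theta,\eta_k)$.

Suppose that $P\le4\gamma$. By (9) and (6), each $\eta_k$ is $k$-close to $\theta$. For $k<n$, so is $\eta_{k+1}$, and the two points have the same colour under $\chi_k$. Therefore $\eta_k=\eta_{k+1}$. The path thus ends at $\eta=\eta_n$, and $x=\theta-\eta$ satisfies $\|x\|_{\lambda,\eta}\le1$.

Write $G=G_{f_\eta}$. This function is affine, $G\le V$, and $\Phi-V$ is convex. By Lemma 3.2 i),
$$\begin{aligned}V(\theta)-G(\theta)&=V(\eta+x)+G(\eta-x)-2G(\eta)\\
&\le V(\eta+x)+V(\eta-x)-2V(\eta)+2/\lambda\\
&\le\Phi(\eta+x)+\Phi(\eta-x)-2\Phi(\eta)+2/\lambda\ \le\ 4/\lambda .\end{aligned}$$

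It remains to bound the probability that $P>4\gamma$. For $k<n$, each colour class of $\chi_k$ contains at most one point with $P_k\le4\gamma$. Summing stage by stage, and using $Me^{-\kappa\gamma}=1/\lambda$, we get
$$\sum_{\text{paths}}e^{-\kappa P/4}\le M(1+Me^{-\kappa\gamma})^n\le3M .$$
Consequently
$$\sum_{P>4\gamma}e^{-\kappa P}\le3Me^{-3\kappa\gamma}=\frac3\lambda\,e^{-2\kappa\gamma}.$$
By (9), some constant sequence has $e^{-\kappa P}\ge e^{-2\kappa\gamma}$. So the event $P>4\gamma$ has Gibbs probability at most $3/\lambda$.

By Lemma 3.1, the learner is absorbed at a predictor of regret greater than $4/\lambda$ with probability at most $6/\lambda$. Regrets are at most 1, so the long-run regret is at most $10/\lambda\le\varepsilon$. $\diamondsuit$

We can now prove the main result.

**Theorem 3.1** *Consider any problem with rewards in $[0,1]$ and rank at most $d$. For all $T\ge1$ and $0<\varepsilon\le1/2$,*
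$$m(\varepsilon)\le C\,\varepsilon^{-d/2}\Big(1+\frac{\log(1/\varepsilon)}T\Big)\quad\text{if }d\ge3,\qquad\qquad m(\varepsilon)\le C\,\varepsilon^{-1}\log^2(1/\varepsilon)\quad\text{if }d=2 .$$

**Proof:** Take $\Phi=V+|\cdot|^2/2$. By Lemma 3.3, for a suitable constant $C_2\ge1$, each of the two colourings used in stage $k$ has at most
$$H_k:=\min\big\{M,\ C_2(\lambda/t_k+k+1)^{d/2}\big\}$$
colours. Both choices of $Q_k$ below satisfy $Q_k\le C\sqrt\lambda$. Hence $\log2\Lambda\le C\log\lambda$ in Lemma 3.1.

For $d\ge3$, use the rounded version with $Q_k=q2^k$. Then $h_k=2Aq^{-2}t_k^{1/3}$ and $\delta_k\le Cq^{-2}2^{-k/2}$. A large enough integer $q$, depending only on $d$, gives $\sum_k\delta_k\le\gamma/4$.

The bridges carry constants and cost no states. Each tree of stage $k$ has at most $Ct_k^{d/3}$ vertices. The lengths of its gradients add up to at most $C\kappa h_kQ_k^d\le C\kappa t_k^{(d+1)/3}$. By Lemma 3.1, the number of states is at most
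$$C\Big(1+\frac{\log\lambda}T\Big)\sum_kH_k\,t_k^{(d+1)/3}\le C\lambda^{d/2}\Big(1+\frac{\log\lambda}T\Big)\sum_{k\ge0}(k+1)^{d/2}\,8^{-k(d-2)/6}.$$
The series converges because $d>2$. Since $\lambda\le80/\varepsilon$, Lemma 3.4 gives the first bound.

Next, for any $d\ge2$, use the exact version with $Q_k=\lceil(M/H_k)^{1/d}\rceil$. Stage $k$ has at most $CM$ vertices and edges, bridges included. The lengths of its gradients add up to at most $C\kappa h_kM$. Moreover,
$$\sum_kh_k\le CM^{-2/d}\sum_k\big(\lambda+(k+1)t_k\big)\le CM^{-2/d}\lambda\log\lambda .$$
Lemma 3.3 i) gives $M\le C\lambda M^{1-2/d}$. Lemmas 3.1 and 3.4 therefore yield
$$m(\varepsilon)\le C\Big(M\log\lambda+\frac{\lambda M^{1-2/d}\log^2\lambda}T\Big). \tag{10}$$
For $d=2$ we have $M\le C\lambda$, and the second bound follows. $\diamondsuit$

The derivation of (10) did not use the quadratic term in $\Phi$. Dropping that term makes the net adapt to the problem.

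**Theorem 3.2** *For any problem with rewards in $[0,1]$ and rank exactly $d\ge2$,*
$$m(\varepsilon)\le C\Big(N(\varepsilon)+\frac{N(\varepsilon)^{1-2/d}}{\varepsilon T}\Big)\log^{1+d/2}(1/\varepsilon).$$

**Proof:** Take $\Phi=V$. Let $\rho$ and $\rho_i$ satisfy (1), with parameters $\theta$ and $\theta_i$. For all $f,g\in\mathcal F$,
$$\langle a_f-a_g,\theta-\theta_i\rangle=\big(r_{\rho_i}(f)-r_\rho(f)\big)-\big(r_{\rho_i}(g)-r_\rho(g)\big)\le\tfrac12\big(r_{\rho_i}(f)+r_{\rho_i}(g)+\varepsilon\big).$$
The two outer expressions are affine in $(a_f,b_f)$ and in $(a_g,b_g)$. The inequality therefore extends to the closed convex hull $\mathcal A$ of these pairs, which is compact.

We have $-V^*(w)=\max\{b:(w,b)\in\mathcal A\}$ for $w\in\mathcal W$. So the extended inequality gives $\|\theta-\theta_i\|_{1/\varepsilon,\theta_i}\le1/2$.

Thus $N(\varepsilon)$ balls of the kind considered in Lemma 3.3 iii), with $t=1/\varepsilon$, cover $\Theta$. It follows that $M\le CN(\varepsilon)\log^{d/2}(1/\varepsilon)$. Substitute this in (10). $\diamondsuit$

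One family of problems shows that both theorems are sharp in the senses stated in the introduction.

**Theorem 3.3** *Let $S$ have $d+1$ points, with $d\ge2$. Let $\varepsilon$ be small enough in terms of $d$, and let $\log^d(1/\varepsilon)\le L\le(4d\varepsilon)^{-d/2}$. There is a problem of rank $d$ with $N(\varepsilon)\le CL$ such that, for every $T$,*
$$m(\varepsilon)\ge c\Big(L+\frac{L^{1-2/d}\log L}{\varepsilon T}\Big).$$
*For $L=(4d\varepsilon)^{-d/2}$ the problem does not depend on $\varepsilon$, and $m(\varepsilon)\ge c\,\varepsilon^{-d/2}\big(1+\log(1/\varepsilon)/T\big)$.*

**Proof:** Write $S=\{0,\dots,d\}$ and $\varphi_i(z)=1_{\{z=i\}}$. Put $\omega=\varepsilon L^{2/d}\le1/(4d)$. Take $\mathcal F=[-1,1]^d$ and
$$R_a(z)=\frac12+\frac1{4d}\sum_{i=1}^d\Big[a_i\Big(\varphi_i(z)-\frac1{2d}\Big)-\frac{\omega a_i^2}2\Big].$$

*The covering number.* Put $y_i=\rho(i)-1/(2d)$. The regret of $a$ is $(4d)^{-1}\sum_ig(y_i,a_i)$, where, for scalar arguments, $g(-y,-a)=g(y,a)$ and
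$$g(y,a)=\frac{(y-\omega a)^2}{2\omega}\quad(|y|\le\omega),\qquad g(y,a)=\frac{\omega(1-a)^2}2+(y-\omega)(1-a)\quad(y\ge\omega).$$
Cut $[-\omega,\omega]$ into intervals of length at most $c\sqrt{\omega\varepsilon}$. Cut the rest of $[-1,1]$ into intervals on which $|y|-\omega+\varepsilon$ varies by a factor at most $9/8$. For $y,y'$ in the same interval and every $a$,
$$|g(y,a)-g(y',a)|\le\tfrac14\big(g(y',a)+\varepsilon\big).$$
Choose one law in each product of intervals that contains one. This gives
$$N(\varepsilon)\le C\big(\sqrt{\omega/\varepsilon}+\log(1/\varepsilon)\big)^d\le CL.$$

*Reduction to a grid.* Put $h=40\sqrt{d\varepsilon/\omega}$, which is small when $\varepsilon$ is small. Let $\mathcal G=h\mathbb Z^d\cap[-1,1]^d$. For $u\in\mathcal G$, define $\rho_u(i)=1/(2d)+\omega u_i$ for $1\le i\le d$. Then
$$r_{\rho_u}(a)=\frac\omega{8d}|a-u|^2,\qquad\Big|\log\frac{\rho_u(z)}{\rho_v(z)}\Big|\le4d\omega|u-v| .$$

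Take a learner with $m$ states and long-run regret at most $\varepsilon$. Make it return to $s_0$ with probability $\beta$ at each cycle, and delete the unreachable states. Its transition matrix $K_u$ under $\rho_u$ is now irreducible. Let $\nu_u$ be its stationary law.

The law $\nu_u$ is an Abel mean of the original state distributions, so it tends to their Cesàro limit as $\beta\to0$. For small $\beta$, the regret is therefore at most $2\varepsilon$ for every $u\in\mathcal G$.

Let $\hat a_s$ be a point of $\mathcal G$ nearest to the predictor $a_s$ of state $s$. Then $|\hat a_s-u|\le2|a_s-u|$, and so
$$\sum_s\nu_u(s)|\hat a_s-u|^2\le64d\varepsilon/\omega\le h^2/24 . \tag{11}$$

*Sets of states attached to each point.* Put $w(u,v)=3|u-v|^2/h^2$ and $\Delta(u,v)=8d\omega T|u-v|$. For $j\ge0$ define
$$E_j(v)=\Big\{s:\ \nu_v(s)>\sum_{u\ne v}w(u,v)e^{-j\Delta(u,v)}\nu_u(s)\Big\}.$$

Let $A_v=\{s:\hat a_s=v\}$. By (11), $\nu_v(A_v)\ge23/24$. Also by (11), the average over $v$ of $\sum_{u\ne v}w(u,v)\nu_u(A_v)$ is at most $1/8$. This sum is thus at most $1/4$ for at least half of the points $v$. For these points, $E_0(v)$ is non-empty.

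Clearly $E_j(v)\subset E_{j+1}(v)$. We claim that the inclusion is strict unless $E_j(v)$ is empty or contains all states. Otherwise both sets equal a non-empty proper subset $E$. Put
$$O_u=\sum_{s\in E}\nu_u(s)K_v(s,E^c),\qquad I_u=\sum_{s\notin E}\nu_u(s)K_v(s,E).$$
By stationarity, these two sums would be equal if $K_v$ were replaced by $K_u$. The entries of $K_u$ and $K_v$ agree within a factor $e^{\Delta(u,v)/2}$. Hence $I_u\le e^{\Delta(u,v)}O_u$ and $I_v=O_v$. The definitions of $E_j(v)$ and $E_{j+1}(v)$ now give
$$O_v>\sum_{u\ne v}w(u,v)e^{-j\Delta(u,v)}O_u\ge\sum_{u\ne v}w(u,v)e^{-(j+1)\Delta(u,v)}I_u\ge I_v ,$$
where the first inequality is strict by irreducibility. This contradiction proves the claim.

*Counting.* For $h\le y\le2\sqrt d$ we have $\log(3y^2/h^2)\ge y\log(1/h)/\sqrt d$. By concavity it suffices to check the two endpoints. Put
$$J=\Big\lfloor\frac{\log(1/h)}{8d^{3/2}\omega T}\Big\rfloor .$$
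Then $w(u,v)e^{-J\Delta(u,v)}\ge1$ for all $u\ne v$. Each state of $E_J(v)$ therefore satisfies $\nu_v(s)>\sum_{u\ne v}\nu_u(s)$. So the sets $E_J(v)$ are pairwise disjoint, and none contains all states.

By the claim, at least half of them have $J+1$ or more elements. Hence
$$m\ge\tfrac12(J+1)\,\mathrm{Card}\,\mathcal G\ge cL\Big(1+\frac{\log L}{\omega T}\Big).$$
Substituting $\omega=\varepsilon L^{2/d}$ completes the proof. $\diamondsuit$

Inverting the bounds of Theorems 3.1 and 3.3 gives the comparison with an unrestricted learner.

**Corollary 3.1** *Fix $d\ge3$. For all large $m$ and all $T$, the supremum, over problems with rewards in $[0,1]$ and rank at most $d$, of the minimax long-run regret with $m$ states lies between two constant multiples of*
$$\Big(\frac{1+(\log m)/T}{m}\Big)^{2/d}.$$

Finally, we show that the dependence of the update rule on the reward is essential.

**Theorem 3.4** *Let $S$ have $d+1$ points, and fix an initial state and an update rule with $m$ states. Suppose that, for every problem with two predictors, some assignment of predictors to states has long-run regret at most $\varepsilon$ for all $\rho$. Then, whatever $T$ is, $m\ge c\,(\varepsilon\log(1/\varepsilon))^{-d}$.*

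**Proof:** Write $S=\{0,\dots,d\}$ and $\theta_i=\rho(i)$. Let $\nu_\rho$ be the long-run law of the state. For $1\le i\le d$ and $b\in\varepsilon\mathbb Z\cap(0,1]$, consider the two rewards $1_{\{z=i\}}$ and $b$.

Call the first choice correct if $\theta_i\ge b$, and the second correct otherwise. An incorrect choice has regret $|\theta_i-b|$. Its $\nu_\rho$-probability is therefore at most $\min(1,\varepsilon/|\theta_i-b|)$.

Let $\hat\theta_i(s)$ be $\varepsilon$ times the number of values $b$ for which state $s$ makes the first choice. Summing over $b$ and $i$ gives
$$\sum_s\nu_\rho(s)|\hat\theta(s)-\theta|\le C\varepsilon\log(1/\varepsilon).$$
So the $m$ balls of this radius centred at the points $\hat\theta(s)$ cover the $d$-dimensional simplex. Comparing volumes gives the result. $\diamondsuit$

**Remark 3.1:** By Theorem 3.4, no estimator of $\rho$ that ignores the reward can yield Theorem 3.1, whatever decision rule is applied to it. By Corollary 3.1, when $d\ge3$, longer cycles help in the worst case only until $T$ is of the order of the number of bits of memory.

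## 4 Examples

### 4.1 Models and experts on finite spaces

In the setting of [7] there are $I$ inputs, $J$ labels, a class of models and a set of experts. The reward may depend on the advisor consulted. Let a predictor be a model together with a choice of advisor for each input, and rescale the reward to $[0,1]$.

The rank is at most $IJ-1$. For $I,J\ge2$, Theorem 3.1 shows that
$$\frac{IJ-1}2\log_2\frac1\varepsilon+\log_2\log\frac1\varepsilon+O_{I,J}(1)$$
bits suffice for long-run regret $\varepsilon$, even with $T=1$. The bound is uniform in the reward and in the number of experts. It remains valid when predictions range over a continuum and are scored by any bounded loss.

### 4.2 Decisions based on signals

Let $Z$ be a whole traffic signal, and let $\varphi_1(Z),\dots,\varphi_d(Z)\in[0,1]$ measure its demands on $d$ resources. Suppose that policy $f$ earns $b_f+\langle a_f,\varphi(Z)\rangle\in[0,1]$. The set of policies is arbitrary: it may be the feasible set of a linear, integer or semidefinite program.

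The rank is at most $d$, however large the signals are. For $d\ge2$, about $\frac d2\log_2(1/\varepsilon)$ bits kept between cycles therefore suffice to come within $\varepsilon$ of the best policy in the long run.
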